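# HOW FAST MAY THE SMOOTHING PARAMETER DECREASE? SADDLE POINTS OF THE SMOOTHING TRUST REGION NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing trust region Newton method of Chen, Niu, and Yuan may reduce its smoothing parameter $\mu$ by any amount beyond a fixed factor. Their main theorem states that every accumulation point satisfies an affine-scaled second order necessary condition. We ask which reduction rules really have this property. For $L_q$ penalties of arbitrary linear forms, $0<q<1$, and an analytic data fitting term, we prove it whenever $\mu^{2-q}/\mu_{\rm new}\to0$. The exponent is sharp: if rejected steps at least halve the radius, the method can converge to a strict saddle point with $\mu_{\rm new}\asymp\mu^{2-q}$. With exact steps, the rule $\mu_{\rm new}=\mu^r$, $1<r<2-q$, converges R-superlinearly at nondegenerate points. For the SCAD, minimax concave, and hard thresholding penalties, we construct a least squares problem in which a strict saddle point attracts an open set of starting points, although all subproblems are solved exactly. This holds for standard trust region constants, suitable initial values of the radius and of $\mu$, and every rule that at least halves $\mu$.

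**Key words.** non-Lipschitz optimization, smoothing methods, trust region Newton method, strict saddle point, superlinear convergence

**AMS subject classifications.** 90C30, 90C26, 65K05

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x):=\theta(x)+\lambda\sum_{i=1}^m\varphi(|d_i^Tx|),\tag{1.1}$$

where $\lambda>0$, $\theta\ge0$ is twice continuously differentiable, and $f$ has bounded level sets. The penalty is either the $L_q$ penalty $\varphi(t)=t^q$, $0<q<1$, or one of the piecewise quadratic functions

$$\lambda-\frac{(\lambda-t)_+^2}{\lambda},\qquad \int_0^t\min\Big\{1,\frac{(\alpha-\tau/\lambda)_+}{\alpha-1}\Big\}d\tau,\qquad \int_0^t\Big(1-\frac{\tau}{\alpha\lambda}\Big)_+d\tau.$$

These are the hard thresholding penalty, SCAD ($\alpha>2$), and the minimax concave penalty (MCP, $\alpha>1$).

Write $\sigma_0(t)=\lambda\varphi(|t|)$. For a point $\bar x$, let

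$$I=\{i: d_i^T\bar x=0\},\quad L=\{u: d_i^Tu=0,\ i\in I\},\quad w(x)=\theta(x)+\sum_{i\notin I}\sigma_0(d_i^Tx),$$

and let $\partial_C^2w(\bar x)=\nabla^2\theta(\bar x)+\sum_{i\notin I}\partial^2\sigma_0(d_i^T\bar x)d_id_i^T$, where $\partial^2$ is the Clarke generalized second derivative. Chen, Niu, and Yuan [3] show that a local minimizer satisfies

$$\nabla w(\bar x)\perp L,\tag{1.2}$$

$$\text{for each } u\in L \text{ there is } H\in\partial_C^2w(\bar x)\text{ with } u^THu\ge0.\tag{1.3}$$

We call $\bar x$ a *strict saddle point* if (1.2) holds and (1.3) fails.

The method of [3] takes trust region Newton steps on a smoothing $f_\mu$ of $f$. On a set $\mathcal K$ of iterations at which the gradient is small, it chooses any $\mu_{k+1}\le\nu\mu_k$. Theorem 4.4 of [3] states that every accumulation point satisfies (1.2) and (1.3), whatever choices are made. Since a Newton method should benefit from rapid reductions, it is natural to ask how fast $\mu$ may decrease. It turns out that the theorem is false as stated, and that the answer depends on the penalty.

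1. For the $L_q$ penalty and analytic $\theta$, the conclusion of the theorem holds if
$$\mu_k^{2-q}/\mu_{k+1}\to0\qquad(k\to\infty,\ k\in\mathcal K).\tag{1.4}$$
For $\theta\in C^2$, it holds for the accumulation points of $\{x_k\}_{k\in\mathcal K}$ (Theorem 3.3). A fixed reduction factor satisfies (1.4).
2. If rejections at least halve the radius, the conclusion can fail when the ratio in (1.4) is merely bounded (Theorem 3.4).
3. With exact steps and a locally Lipschitz $\nabla^2\theta$, the rule $\mu_{k+1}=\mu_k^r$, $1<r<2-q$, converges R-superlinearly at nondegenerate points (Theorem 3.5).
4. For each piecewise quadratic penalty, there is a least squares problem in six variables with a strict saddle point that attracts an open set of starting points under every admissible rule (Theorem 5.1). This assumes exact steps, $\nu\le1/2$, an acceptance threshold at most $1/3$, halving of the radius after rejections, the smallest allowed initial radius, and a small $\mu_0$.

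The last result has no counterpart for $C^2$ functions, where trust region Newton methods reach second order points [6, 14]. Gradient and proximal methods almost surely avoid strict saddles under smoothness or active manifold assumptions [9, 12]. Rieussec and Bastin [15] exhibit trust region iterates converging to a saddle, using a model Hessian different from the true one. Gould and Toint [10] show that limits of barrier minimizers can violate a strong second order condition, but there the weak condition survives. We know of no earlier example in which exact trust region Newton steps are drawn from an open set to a point near which the objective is strongly concave in a fixed direction.

Other algorithms with second order guarantees are given in [2, 4] for non-Lipschitz problems, and in [11] for functions with Lipschitz gradient. Newton methods that identify the support converge superlinearly for $L_q$ problems [16, 17], but we know of no rate for the smoothing method.

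Several of our tools are borrowed. The exponent $2-q$ is familiar from reweighted least squares [8], as is the majorization (2.2). Lemma 3.1 is a smoothed relative of the lower bound theory of [5], and the length argument in Theorem 3.3 follows [1]. Prescribing a self-similar orbit and then interpolating an objective is the approach of the BFGS counterexamples [7, 13]; here the orbit must also be made attracting.

Section 2 recalls the method and locates the gap in [3]. Section 3 treats the $L_q$ penalty. Section 4 constructs a stable cycle of quadratic models, and section 5 realizes it in (1.1). The letters $c$ and $C$ denote positive constants independent of $k$, whose values may change from line to line.

## 2. Smoothing functions and the method

### 2.1. Smoothing functions

As in [3], $\sigma_\mu$ is obtained from $\sigma_0$ by replacing $|t|$, $(t)_+$, and $\min\{1,t\}$ with

$$s(t)=\sqrt{t^2+4\mu^2},\qquad \hat s(t)=\tfrac12(t+s(t)),\qquad \check s(t)=1-\hat s(1-t),$$

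and $f_\mu(x)=\theta(x)+\sum_i\sigma_\mu(d_i^Tx)$.

For the $L_q$ penalty, $\sigma_\mu=\lambda s^q$. With $\omega_\mu(t)=\lambda q\,s(t)^{q-2}$, we have

$$\sigma_\mu'(t)=\omega_\mu(t)t,\qquad \sigma_\mu''(t)=\omega_\mu(t)\Big(1-\frac{(2-q)t^2}{t^2+4\mu^2}\Big).\tag{2.1}$$

Since $\sigma_\mu$ is a concave function of $t^2$,

$$\sigma_\mu(t+e)\le\sigma_\mu(t)+\sigma_\mu'(t)e+\tfrac12\omega_\mu(t)e^2.\tag{2.2}$$

For the three piecewise quadratic penalties, let $(\bar t,\chi)$ be $(\lambda,2)$, $(\alpha\lambda,1/(\alpha-1))$, and $(\alpha\lambda,1/\alpha)$, respectively. For $|t-\bar t|\le\bar t/2$ and small $\mu$,

$$\sigma_0(t)=\text{const}-\tfrac\chi2(\bar t-t)_+^2,\tag{2.3}$$

$$|\sigma_\mu'(t)-\sigma_0'(t)|\le C\mu,\qquad |\sigma_\mu''(t)-\sigma_0''(t)|\le \frac{C\mu}{|t-\bar t|}\quad(t\ne\bar t).\tag{2.4}$$

Indeed, on the relevant intervals $s$ and $\check s$ differ from the identity by $O(\mu^2)$ in the $C^2$ norm. Thus (2.4) follows from the chain rule and the bounds

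$$|\hat s(v)-v_+|\le\mu,\qquad |\hat s'(v)-1_{\{v>0\}}|\le\mu/s(v),\qquad 0\le\hat s(v)\hat s''(v)\le\mu/s(v).$$

### 2.2. The method

The constants satisfy $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0<\underline\Delta\le\Delta_0<\overline\Delta$, $0<\nu<1$, $\zeta>0$, and $0<c_1\le1\le c_2$.

**Algorithm 1** (from [3], with its Condition 2.1).

*Step 1.* Let $m_k$ be the second order Taylor model of $f_{\mu_k}$ at $x_k$. Find $p_k$ with $\|p_k\|\le c_2\Delta_k$ and
$$\mathrm{pred}_k:=m_k(0)-m_k(p_k)\ge c_1\max_{\|p\|\le\Delta_k}\big(m_k(0)-m_k(p)\big).$$

*Step 2.* If $\mathrm{pred}_k=0$, keep $x_k$ and set $\Delta_{k+1}=\max\{\Delta_k,\underline\Delta\}$. Otherwise let $\rho_k=(f_{\mu_k}(x_k)-f_{\mu_k}(x_k+p_k))/\mathrm{pred}_k$.

- If $\rho_k\le\eta_1$, reject the step and set $\Delta_{k+1}=\gamma_1\Delta_k$.
- If $\rho_k>\eta_1$, set $x_{k+1}=x_k+p_k$ and $\Delta_{k+1}=\max\{\underline\Delta,\Delta'\}$. Here $\Delta'=\min\{\gamma_2\Delta_k,\overline\Delta\}$ if $\rho_k\ge\eta_2$ and $\|p_k\|=\Delta_k$, and $\Delta'=\Delta_k$ otherwise.

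*Step 3.* If $\|\nabla f_{\mu_k}(x_k)\|\le\zeta\mu_k$ and $\Delta_k\ge\underline\Delta$, put $k$ in $\mathcal K$ and choose $0<\mu_{k+1}\le\nu\mu_k$. Otherwise keep $\mu_k$.

The steps are *exact* if $c_1=c_2=1$.

*Remark 2.1.* The proof of [3, Lemma 4.3] asserts that no step with $k\in\mathcal K$ is rejected. However, the inequality $\Delta_k\ge\underline\Delta$ is inherited from the preceding iteration and says nothing about step $k$. In both of our examples, every step with $k\in\mathcal K$ is rejected.

For comparison, we also consider adding to Step 3 the test

$$\nabla^2f_{\mu_k}(x_k)\succeq-\zeta\mu_kI.\tag{2.5}$$

Without (2.5), the next lemma is [3, Lemma 4.2].

**Lemma 2.1.** *If each $f_\mu$ has bounded level sets, then $\mathcal K$ is infinite, with or without (2.5). Hence $\mu_k\to0$.*

*Proof.* Otherwise $\mu_k$ is eventually constant and the iterates lie in a compact set. An infinite run of rejections is impossible, because $\rho_k\to1$ as the radius shrinks at a point where the model predicts a decrease. So $\Delta_k\ge\underline\Delta$ infinitely often.

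At each such large $k$, either the gradient norm exceeds $\zeta\mu_k$ or (2.5) fails. Hence the predicted decrease at $x_k$ is at least $c\Delta^2$ for every radius $\Delta\le\overline\Delta$. The model error is uniformly $o(\Delta^2)$, so a step is accepted before the radius falls below a fixed positive number. Thus $f_\mu$ decreases by a fixed amount infinitely often, a contradiction. ∎

**Proposition 2.2.** *Assume the hypothesis of Lemma 2.1. Suppose also, as in [3, Assumption 2.1(3)], that $\sigma_{\mu}'(t')\to\sigma_0'(t)$ and $\operatorname{dist}(\sigma_\mu''(t'),\partial^2\sigma_0(t))\to0$ as $t'\to t\ne0$ and $\mu\downarrow0$. If (2.5) is added, every accumulation point of $\{x_k\}_{k\in\mathcal K}$ satisfies (1.2) and (1.3).*

*Proof.* Restrict the gradient test and (2.5) to $L$, where the terms with $i\in I$ vanish, and pass to the limit along a subsequence. ∎

This repair is essentially [3, Proposition 3.5]. The rest of the paper concerns Algorithm 1 without (2.5).

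## 3. Convergence analysis for the $L_q$ penalty

In this section $\varphi(t)=t^q$ and $\bar x$ is an accumulation point of $\{x_k\}$. Let $P$ be the orthogonal projector onto $L$, and put

$$T(x)=\max_{i\in I}|d_i^Tx|,\qquad w_\mu(x)=\theta(x)+\sum_{i\notin I}\sigma_\mu(d_i^Tx),\qquad V_k=f_{\mu_k}(x_k)-f(\bar x),$$

with $T=0$ if $I=\emptyset$. Then $T(x)\asymp\|x-Px\|$, and $w_\mu-w=O(\mu^2)$ in the $C^2$ norm near $\bar x$. Since $f_\mu$ decreases uniformly to $f$ as $\mu\downarrow0$, we have $V_k\downarrow0$.

### 3.1. Second order convergence below the threshold

**Lemma 3.1.** *There is $\delta>0$ such that $T(x_k)\le C\mu_k^{2-q}$ for all large $k\in\mathcal K$ with $\|x_k-\bar x\|\le\delta$.*

*Proof.* Drop the index $k$, and let $v=x-Px$ and $t_i=d_i^Tx$. Since $d_i^Tv=t_i$ for $i\in I$,

$$\omega_\mu(T)T^2\le\sum_{i\in I}\omega_\mu(t_i)t_i^2=v^T(\nabla f_\mu(x)-\nabla w_\mu(x))\le CT.$$

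If $T\ge\mu$, this gives $T^{q-1}\le C$, which is false for small $\delta$. Hence $T<\mu$ and $\omega_\mu(T)\ge c\mu^{q-2}$. ∎

**Lemma 3.2.** *Suppose that (1.4) holds and (1.3) fails. There are $\epsilon,\delta>0$ such that all large $k$ with $\|x_k-\bar x\|\le\delta$ satisfy*

$$\mathrm{pred}_k\ge c\Delta_k^2,\qquad T(x_k)>\epsilon\mu_k,\qquad k\notin\mathcal K.$$

*Proof.* Take a unit vector $u\in L$ with $u^T\nabla^2w(\bar x)u=-2\beta<0$. Choose $\delta$ so small that Lemma 3.1 applies and, for $\|x-\bar x\|\le2\delta$ and small $\mu$,

$$\|\nabla^2w_\mu(x)-\nabla^2w(\bar x)\|\le(1-\eta_1)c_1\beta/(4c_2^2).\tag{3.1}$$

Comparison with the steps $\pm\Delta_ku$ gives $\mathrm{pred}_k\ge\frac12c_1\beta\Delta_k^2$. Let $\Delta_*=\min\{\underline\Delta,\delta/c_2\}$.

We claim that, for small enough $\epsilon\le1/2$, step $k$ is accepted whenever $T(x_k)\le\epsilon\mu_k$ and $\gamma_1\Delta_*\le\Delta_k\le\Delta_*$. Drop $k$, and let $N=\sum_{i\in I}\omega_\mu(t_i)(d_i^Tp)^2$. By (2.1), $\sigma_\mu''(t_i)\ge(1-\epsilon^2)\omega_\mu(t_i)$ for $i\in I$. Also $\sum_{i\in I}\omega_\mu(t_i)t_i^2\le C\mu^q$. Therefore $\mathrm{pred}\ge0$ and the Cauchy–Schwarz inequality give

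$$\tfrac12(1-\epsilon^2)N\le C+C\sqrt N,$$

so $N$ is bounded independently of $\epsilon$. By (2.2) and (3.1),

$$f_\mu(x+p)-m(p)\le\tfrac12\epsilon^2N+\tfrac14(1-\eta_1)c_1\beta\Delta^2.$$

Since $\Delta\ge\gamma_1\Delta_*$, the right side is less than $(1-\eta_1)\mathrm{pred}$ for small $\epsilon$. This proves the claim.

Now suppose that $k$ is large, $\|x_k-\bar x\|\le\delta$, $\Delta_k\ge\underline\Delta$, and $T(x_k)\le\epsilon\mu_k$. If $\mu$ is reduced at an iteration $l\ge k$ with $x_l=x_k$, then Lemma 3.1 and (1.4) give $T(x_k)\le C\mu_l^{2-q}\le\epsilon\mu_{l+1}$. Thus $T\le\epsilon\mu$ persists through all rejections. By the claim, a step is accepted at a radius of at least $\gamma_1\Delta_*$, and $V$ drops by a fixed amount. This can happen only finitely often.

Hence $T(x_k)>\epsilon\mu_k$ for all large $k$ with $\|x_k-\bar x\|\le\delta$ and $\Delta_k\ge\underline\Delta$. For a general $k$, apply this to the last $l\le k$ with $\Delta_l\ge\underline\Delta$. We have $x_l=x_k$ and $\mu_l\ge\mu_k$, and $l$ is large because $\mathcal K$ is infinite. Finally, $k\notin\mathcal K$ follows from Lemma 3.1. ∎

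**Theorem 3.3** (global convergence). *Apply Algorithm 1 to (1.1) with the $L_q$ penalty.*

(i) *Every accumulation point of $\{x_k\}$ satisfies (1.2).*

(ii) *Under (1.4), every accumulation point of $\{x_k\}_{k\in\mathcal K}$ satisfies (1.3).*

(iii) *Under (1.4), if $\theta$ is real analytic, every accumulation point of $\{x_k\}$ satisfies (1.3).*

*Proof.* Part (ii) follows from Lemma 3.2.

For the other parts, we first show that there cannot be a ball $\mathcal N$ centered at $\bar x$ and $\kappa\in[0,1)$ such that all large $k$ with $x_k\in\mathcal N$ satisfy

$$k\notin\mathcal K,\qquad \mathrm{pred}_k\ge c\Delta_kV_k^\kappa.\tag{3.2}$$

If there were, concavity would give $V_k^{1-\kappa}-V_{k+1}^{1-\kappa}\ge c\|x_{k+1}-x_k\|$ for these $k$. Starting from a late iterate close to $\bar x$, the sequence could never leave $\mathcal N$. Then $\mathcal K$ would be finite, contrary to Lemma 2.1.

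Let $g_k=P\nabla f_{\mu_k}(x_k)=P\nabla w_{\mu_k}(x_k)$. Near $\bar x$, the restriction of $m_k$ to $L$ has a bounded Hessian. The Cauchy step in $L$ therefore gives

$$\mathrm{pred}_k\ge c\|g_k\|\min\{\|g_k\|,\Delta_k\}.\tag{3.3}$$

If (1.2) fails, then $\|g_k\|\ge c$ near $\bar x$, and (3.2) holds with $\kappa=0$. This proves (i).

Suppose that (1.3) fails under the hypotheses of (iii). Use Lemma 3.2 and drop $k$. From (3.3) and $\mathrm{pred}\ge c\Delta^2$, we get $\mathrm{pred}\ge c\Delta\|g\|$.

Next consider $p=-\xi v$, where $v=x-Px$ and $\xi=\min\{1,\Delta/\|v\|\}$. Since $\sigma_\mu''\le\omega_\mu$ and $T>\epsilon\mu$,

$$m(0)-m(p)\ge\frac\xi2\sum_{i\in I}\omega_\mu(t_i)t_i^2-C\xi T\ge c\,\xi T^q,$$

after shrinking $\delta$. Combined with $\mathrm{pred}\ge c\Delta^2$, this yields $\mathrm{pred}\ge c\Delta T^{q/2}$, both when $\xi<1$ and when $\xi=1$.

The restriction of $w$ to $L$ is analytic near $\bar x$. By the Łojasiewicz inequality (see [1]), there is $\kappa\in[1/2,1)$ with

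$$|w(Px)-w(\bar x)|^\kappa\le C\|P\nabla w(Px)\|\le C(\|g\|+T).$$

Since $\mu<T/\epsilon$, we also have $V\le|w(Px)-w(\bar x)|+CT^q$. Hence $V^\kappa\le C(\|g\|+T^{q/2})$. This gives (3.2), a contradiction. ∎

### 3.2. Sharpness of the threshold

**Theorem 3.4.** *Let $0<q<1$, $r\ge2-q$, $\gamma_1\le1/2$, and $\Delta_0=\underline\Delta$. Consider*

$$f(t,y)=\tfrac12(t-1)^2+\big((y-1)^2-\tfrac12\underline\Delta^2\big)^2+|t|^q.$$

*There are $x_0$, $\mu_0$, and admissible choices in Step 3, with $c\mu_k^r\le\mu_{k+1}\le C\mu_k^r$ for $k\in\mathcal K$, such that Algorithm 1 with exact steps converges to the strict saddle point $(0,1)$.*

*Proof.* At $(0,1)$, the space $L$ is the $y$-axis, and the second derivative along it is $-2\underline\Delta^2$. For small $t>0$, the point $(t,1)$ is stationary for $f_\mu$ when

$$\mu=\hat\mu(t):=\tfrac12\Big[\Big(\frac{qt}{1-t}\Big)^{2/(2-q)}-t^2\Big]^{1/2}\sim\tfrac12(qt)^{1/(2-q)}.$$

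Fix a small $\epsilon>0$. Take $\delta_0$ in the set $\{\gamma_1^l\underline\Delta: l\in\mathbb N\}$, and let $\delta_{j+1}$ be the largest element of this set not exceeding $\epsilon^2\delta_j^r$. Put $t_j=\sum_{i\ge j}\delta_i$ and $\hat\mu_j=\hat\mu(t_j)$. Below, $o(1)$ is uniform in $j$ as $\delta_0\to0$. For small $\delta_0$,

$$t_{j+1}=o(t_j),\qquad t_j=o(\hat\mu_j),\qquad \hat\mu_{j+1}\le\epsilon t_j\le\nu\hat\mu_j,\qquad \hat\mu_{j+1}\asymp\hat\mu_j^r.$$

We show that the state $(x,\mu,\Delta)=((t_j,1),\hat\mu_j,\underline\Delta)$ leads to the same state with $j+1$ in place of $j$.

Initially the gradient vanishes, and the curvature in $t$ is positive by (2.1). The step is $(0,\pm\underline\Delta)$. It leaves $f_\mu$ unchanged and is rejected. The test in Step 3 holds, and we choose $\mu=\hat\mu_{j+1}$. The radius now stays below $\underline\Delta$ until a step is accepted, so $\mu$ does not change again in this stage.

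With the new parameter,

$$\sigma_\mu'(t_j)=(q+O(\epsilon^2))t_j^{q-1},\qquad \sigma_\mu''(t_j)=-(q(1-q)+O(\epsilon^2))t_j^{q-2}.$$

The slope in $t$ is positive, and the curvature in $t$ is more negative than that in $y$. So the exact step is $(-\Delta,0)$ for every $\Delta$.

For $\Delta=\delta_j$, the predicted decrease is $(\frac12q(3-q)+O(\epsilon^2)+o(1))t_j^q$. The actual decrease is at least $(1-(2\epsilon)^q-o(1))t_j^q$. Since $q(3-q)<2$, this step is accepted for small $\epsilon$.

Every earlier radius is at least $2\delta_j$. For such a radius, $|t_j-\Delta|\ge t_j-2t_{j+1}$ and $\theta$ increases. The actual decrease is then at most $\sigma_\mu(t_j)-\sigma_\mu(t_j-2t_{j+1})=o(t_j^q)$, while the predicted decrease is at least $ct_j^q$. These steps are rejected.

The method therefore moves to $(t_{j+1},1)$ and resets the radius to $\underline\Delta$. ∎

### 3.3. Superlinear convergence

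**Theorem 3.5.** *Let $\nabla^2\theta$ be locally Lipschitz and let the steps be exact. Suppose that $\mu_{k+1}=\mu_k^r$ for all large $k\in\mathcal K$, where $1<r<2-q$. Let $\bar x$ be an accumulation point of $\{x_k\}_{k\in\mathcal K}$ at which the form $\nabla^2w(\bar x)$ is nonsingular on $L$. Then the gaps in $\mathcal K$ are bounded, and there is $R>1$ with $\|x_k-\bar x\|\le\exp(-cR^k)$ for all large $k$.*

*Proof.* By Theorem 3.3, $\nabla w(\bar x)\perp L$ and $\nabla^2w(\bar x)$ is positive definite on $L$. Define $a$ by $2a=(2-q)/r-1$, so that $0<2a<1-q$. Put

$$\|p\|_\mu^2=\|p\|^2+\omega_\mu(0)\sum_{i\in I}(d_i^Tp)^2,\qquad G_\mu=\nabla^2w(\bar x)+\omega_\mu(0)\sum_{i\in I}d_id_i^T.$$

For small $\mu$, we have $p^TG_\mu p\asymp\|p\|_\mu^2$. On the ball $U_\mu=\{x:\|x-\bar x\|_\mu\le\mu^{q/2+a}\}$, we have $T(x)\le C\mu^{1+a}$. Hence (2.1) gives

$$|p^T(\nabla^2f_\mu(x)-G_\mu)p|\le C\mu^a\|p\|_\mu^2\qquad(x\in U_\mu).\tag{3.4}$$

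Moreover, $|\nabla f_\mu(\bar x)^Tp|\le C\mu^{1-q/2}\|p\|_\mu$, because $\nabla w(\bar x)\perp L$. As $1-q/2>q/2+2a$, the function $f_\mu$ has a stationary point $x_\mu\in U_\mu$ with $\|x_\mu-\bar x\|_\mu\le C\mu^{1-q/2}$.

Suppose that $\|x-\bar x\|_\mu=O(\mu^{q/2+2a})$ and $\Delta\ge\underline\Delta$. By (3.4), the Newton step at $x$ multiplies $\|x-x_\mu\|_\mu$ by at most $C\mu^a$, stays in $U_\mu$, and has $\rho=1+O(\mu^a)$. It lies inside the trust region, so Algorithm 1 takes it and keeps $\Delta\ge\underline\Delta$. Since $\|\nabla f_\mu(x)\|\le C\mu^{q/2-1}\|x-x_\mu\|_\mu$, the test in Step 3 holds after at most $N=\lceil2/a\rceil$ such steps.

Now let $k\in\mathcal K$ be large, with $x_k$ near $\bar x$. Lemma 3.1 gives $T(x_k)\le C\mu_k^{2-q}$. The gradient test then gives $\|P\nabla w(Px_k)\|\le C\mu_k$, so $\|Px_k-\bar x\|\le C\mu_k$. Hence $\|x_k-\bar x\|_{\mu_k}\le C\mu_k^{1-q/2}$. Step $k$ is therefore a Newton step, and $x_{k+1}$ obeys a bound of the same form. Changing norms gives

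$$\|x_{k+1}-\bar x\|_{\mu_{k+1}}\le C\Big(\frac{\mu_k}{\mu_{k+1}}\Big)^{1-q/2}\mu_k^{1-q/2}=C\mu_{k+1}^{q/2+2a}.$$

Thus the next element of $\mathcal K$ occurs within $N+1$ iterations, again near $\bar x$. The constants do not depend on $k$, so induction gives $x_l\in U_{\mu_l}$ for all $l\ge k$. The result follows with $R=r^{1/(N+1)}$. ∎

## 4. A stable cycle of quadratic models

We now construct a homogeneous piecewise quadratic function on $\mathbb R^6$ that is strongly concave along $e_5$. The first three coordinates will run through a cycle of three steps that halves the distance to the origin. The cycle switches the Hessian in the $(e_4,e_5)$-plane. Each step expands a displacement along $e_5$, but the three steps together remove it.

Choose $z_1,z_2,z_3\in\operatorname{span}\{e_1,e_2,e_3\}$ with the positive definite Gram matrix

$$\begin{pmatrix}40&40&3\\40&56&1/2\\3&1/2&9\end{pmatrix},$$

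and let $z_4=z_1/2$. Put $D_j=\|z_{j+1}-z_j\|$ and $\kappa_j=\|z_{j+1}\|^2/z_j^Tz_{j+1}$. Then

$$(D_1,D_2,D_3)=(4,8,4),\qquad(\kappa_1,\kappa_2,\kappa_3)=(\tfrac75,18,\tfrac{20}3),\qquad z_1\perp z_2-z_1.\tag{4.1}$$

Choose $\ell_j\in\operatorname{span}\{e_1,e_2,e_3\}$ with $\ell_j^Tz_j=1$ and $\ell_j^Tz_i=-1$ for $i\le3$, $i\ne j$. Let $\mathcal C_j\subset\mathbb R^6$ be a closed circular cone about $z_j$, so narrow that every $\ell_i^Th$ has constant nonzero sign on $\mathcal C_j\setminus\{0\}$.

Let $S_1=\operatorname{span}\{z_2,e_5\}$, and $S_j=\operatorname{span}\{z_{j+1},e_4,e_5\}$ for $j=2,3$. Let $\Pi_j$ be the orthogonal projector onto $S_j$. Define symmetric maps $M_j$ on $S_j$ by $M_jz_{j+1}=\kappa_jz_{j+1}$, $M_1e_5=\frac65e_5$, and, on the $(e_4,e_5)$-plane,

$$M_2=\begin{pmatrix}5&2\\2&2\end{pmatrix},\qquad M_3=\begin{pmatrix}5&-2\\-2&2\end{pmatrix}.$$

Both matrices have eigenvalues $1$ and $6$. Thus $\kappa_j$ is the largest eigenvalue of $M_j$, and it is simple. Furthermore,

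$$e_5^TM_j^{-1}e_5=\tfrac56\quad(j=1,2,3),\qquad M_3M_2e_5=6e_4.\tag{4.2}$$

Let $E_j=M_j^{-1}-I$ on $S_j$, extended by zero. Let $A_j=K_j(I-\Pi_j-e_6e_6^T)+e_6e_6^T$, with $K_j>0$ chosen so that $\frac12z_j^TA_jz_j=4^{-j/3}$. For $\epsilon>0$, set

$$H_j=A_j+\epsilon E_j,\qquad F_j(h)=\tfrac12h^TH_jh,\qquad F_4=F_1,\qquad\mathcal C_4=\mathcal C_1.$$

Then $e_5^TH_je_5=-\epsilon/6$. The smallest eigenvalue of $H_j$ is simple and negative, with eigenvector $z_{j+1}$. If $z_{j+1}^Th>0$, the exact trust region step for $F_j$ at $h$ is therefore unique. For radius $\Delta$, it ends at

$$h^+(\Delta)=\epsilon\beta(A_j+\epsilon\beta I)^{-1}(I-\Pi_j)h+\beta(E_j+\beta I)^{-1}\Pi_jh,\tag{4.3}$$

where the inverses are taken on $S_j^\perp$ and $S_j$, respectively. Here $\epsilon\beta$ is the Lagrange multiplier [14]. The number $\beta>1-1/\kappa_j$ is determined by $\|h^+-h\|=\Delta$, and it decreases as $\Delta$ increases.

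**Lemma 4.1.** *There are $\epsilon\in(0,1)$, $c>0$, and compact neighborhoods $B_j\subset\operatorname{int}\mathcal C_j$ of $z_j$, with $B_4=\frac12B_1$, such that for $j=1,2,3$ and $h\in B_j$ we have $z_{j+1}^Th>0$ and the following hold.*

(a) *The point $h^+=h^+(D_j)$ lies in $\operatorname{int}B_{j+1}$, and $F_j(h)-F_{j+1}(h^+)>\frac13(F_j(h)-F_j(h^+))$.*

(b) *For $\Delta\ge2D_j$, the point $h^+=h^+(\Delta)$ lies in $\mathcal C_{j+1}$, and $F_{j+1}(h^+)-F_j(h)\ge c\Delta^2$.*

*Proof.* The right side of (4.3) is smooth at $(h,\beta,\epsilon)=(z_j,1,0)$. Its value there is $M_j\Pi_jz_j=z_{j+1}$, and its derivative in $\beta$ is a nonzero multiple of $z_{j+1}$. Also $(z_{j+1}-z_j)^Tz_{j+1}>0$, since $\kappa_j>1$. By the implicit function theorem, $h^+(D_j)=\Phi_j(h,\epsilon)$ is smooth near $(z_j,0)$, with $\beta$ near $1$.

Its Jacobian $J_j$ with respect to $h$ at $(z_j,0)$ satisfies

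$$J_jv-M_j\Pi_jv\in\operatorname{span}\{z_{j+1}\},\qquad (z_{j+1}-z_j)^T(J_jv-v)=0.$$

Hence $J_j=M_j\Pi_j$ on $\operatorname{span}\{e_4,e_5,e_6\}$, and $J_j$ maps $\operatorname{span}\{e_1,e_2,e_3\}$ into $\operatorname{span}\{z_{j+1}\}$. By (4.2), the range of $J_3J_2J_1$ lies in $\operatorname{span}\{z_1,e_4\}$. But $J_1e_4=0$, and $J_1z_1=0$ by (4.1). Therefore

$$(J_3J_2J_1)^2=0.$$

At $\epsilon=0$, the map $2\,\Phi_3\circ\Phi_2\circ\Phi_1$ thus fixes $z_1$ and is a contraction near $z_1$ in a suitable norm. Consequently, there are arbitrarily small compact neighborhoods $B_j$ with $B_4=\frac12B_1$ and $\Phi_j(B_j,0)\subset\operatorname{int}B_{j+1}$. These inclusions persist for small $\epsilon$.

In the rest of the proof, $o(1)$ refers to shrinking first the $B_j$ and then $\epsilon$. In (a),

$$F_j(h)=4^{-j/3}+o(1),\qquad F_{j+1}(h^+)=4^{-(j+1)/3}+o(1),\qquad F_j(h^+)=o(1).$$

Since $1-4^{-1/3}>1/3$, part (a) follows.

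In (b), we have $1-1/\kappa_j<\beta\le2$. On this range, $(E_j+\beta I)^{-1}$ is bounded on the orthogonal complement of $z_{j+1}$ in $S_j$. Since $\Pi_jz_j$ is parallel to $z_{j+1}$, formula (4.3) gives $h^+=\xi z_{j+1}+o(1)$ with $\xi>0$, uniformly in $\Delta$.

For $j=1,2,3$, the convex function $\xi\mapsto\|\xi z_{j+1}-z_j\|^2$ takes the values $40,56,9$ at $\xi=0$ and $46,74.75,27$ at $\xi=3/2$. These are below $4D_j^2=64,256,64$. Hence $\xi>3/2$, $h^+\in\mathcal C_{j+1}$, and

$$F_{j+1}(h^+)-F_j(h)\ge\xi^24^{-j/3}\big(4^{-1/3}-\tfrac49-o(1)\big).$$

As $4^{-1/3}>4/9$ and $\xi\asymp\Delta$, this proves (b). ∎

From now on, $\epsilon$ and the $B_j$ are fixed. The next lemma joins the three quadratics into one function.

**Lemma 4.2.** *There are a symmetric matrix $Q$ and vectors $a_1,\dots,a_{33}\perp e_6$ such that*

$$F(h)=\tfrac12h^TQh-\tfrac12\sum_{i=1}^{33}(a_i^Th)_+^2$$

*equals $F_j$ on $\mathcal C_j$, and no $a_i^Th$ vanishes on $\mathcal C_j\setminus\{0\}$. Moreover, $e_5^TQe_5<0$ and $Q+e_5e_5^T\succ0$.*

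*Proof.* Let $Q_0=\operatorname{diag}(\Lambda,\Lambda,\Lambda,\Lambda,-\epsilon/12,1)$. For large $\Lambda$, the matrix $Q_0-H_j$ annihilates $e_6$ and is positive definite on $e_6^\perp$, since its $(5,5)$ entry is $\epsilon/12$. Write

$$Q_0-H_j=\sum_{l=1}^5v_{jl}v_{jl}^T,\qquad v_{jl}\perp e_6.$$

Choose $R$ so large that $(R\ell_j\pm v_{jl})^Th$ has the sign of $\ell_j^Th$ on all three cones. Define

$$F(h)=\tfrac12h^TQ_0h+\sum_{j=1}^3\Big[\tfrac52R^2(\ell_j^Th)_+^2-\tfrac14\sum_{l,\pm}\big((R\ell_j\pm v_{jl})^Th\big)_+^2\Big].$$

On $\mathcal C_j$, the $j$th bracket equals $-\frac12h^T(Q_0-H_j)h$ and the other two vanish. The identity $t_+^2=t^2-(-t)_+^2$ gives the stated form, with $Q=Q_0+5R^2\sum_j\ell_j\ell_j^T$. The properties of $Q$ follow because $\ell_j\perp e_5$. ∎

**Lemma 4.3.** *There is $\varrho>0$ with the following property. Let $h\in B_j$, $\Delta\ge D_j$, and let $G\in C^2$ satisfy*

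$$\|\nabla^2G(h)-H_j\|\le\varrho,\qquad\|\nabla G(h')-\nabla F(h')\|\le\varrho(1+\|h'\|)\quad\text{for }\|h'-h\|\le\Delta.\tag{4.4}$$

*Let $p$ be the exact step for $G$ at $h$ with radius $\Delta$, and let $\rho$ be its ratio of actual to predicted decrease. If $\Delta\ge2D_j$, then $\rho<0$. If $\Delta=D_j$, then $\rho>1/3$ and $h+p\in B_{j+1}$.*

*Proof.* Put $g=\nabla G(h)$ and $H=\nabla^2G(h)$. For small $\varrho$, the smallest eigenvalue of $H$ is simple and negative, and its unit eigenvector $v$ near $z_{j+1}/\|z_{j+1}\|$ satisfies $g^Tv<0$.

The vector $p/\Delta$ is then the unique minimizer of $\Delta^{-1}g^Tu+\frac12u^THu$ on the unit ball, and $v^Tp>0$. For $\Delta^{-1}=0$, the unique minimizer with $v^Tu\ge0$ is $v$. By uniqueness and compactness, $p/\Delta$ is a uniformly continuous function of $(g,H,\Delta^{-1})$, including at $\Delta^{-1}=0$.

As $\varrho\to0$, it follows that $h+p=h^+(\Delta)+o(1)\Delta$, uniformly in $h\in B_j$ and $\Delta\ge D_j$. By (4.4), the actual and predicted decreases differ from those for $F$ by $o(1)\Delta^2$. Now apply Lemma 4.1. ∎

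## 5. A strict saddle point that attracts an open set

**Theorem 5.1.** *Let $\varphi$ be the hard thresholding, SCAD, or MCP penalty, with any admissible $\lambda$ and $\alpha$. Let $\gamma_1=1/2$, $\eta_1\le1/3$, $\nu\le1/2$, and $\Delta_0=\underline\Delta$; the other constants are arbitrary. There is an instance of (1.1) with $n=6$, $m=34$, and $\theta(x)=\|Ax-b\|^2$, $A$ nonsingular, together with a point $\bar x$, a nonempty open set $\Omega$, and $\bar\mu>0$, such that the following hold.*

(i) *The point $\bar x$ is a strict saddle point, and $f$ is strongly concave along $e_5$ in a neighborhood of $\bar x$.*

(ii) *For every $x_0\in\Omega$, every $0<\mu_0\le\bar\mu$, and all admissible choices in Step 3, Algorithm 1 with exact steps gives $x_k\to\bar x$, $\mu_k\to0$, and $\nabla f_{\mu_k}(x_k)\to0$.*

*Proof.* Let $\tau>0$ be small. The constants below do not depend on $\tau$. Set

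$$\bar x=\frac{\bar t\sqrt\chi}{\tau^2}e_6,\qquad d_i=\frac{\tau}{\sqrt\chi}(\tau e_6-a_i)\quad(i\le33),\qquad d_{34}=\frac{\tau}{\sqrt\chi}\big(e_5+\tfrac34\tau e_6\big).$$

Then $d_i^T\bar x=\bar t$ for $i\le33$, and $d_{34}^T\bar x=\frac34\bar t$. For small $\tau$, each $d_i^Tx$ stays within $\bar t/8$ of its value at $\bar x$ on the ball $\|x-\bar x\|\le2\underline\Delta$.

By Lemma 4.2, $\tau^2Q+\chi d_{34}d_{34}^T\succ0$ for small $\tau$. Choose $A$ so that $2A^TA$ equals this matrix, and choose $b$ so that $\nabla f(\bar x)=0$. By (2.3), for $\|h\|\le2\underline\Delta$,

$$f(\bar x+h)-f(\bar x)=\tau^2\Big[\tfrac12h^TQh-\tfrac12\sum_{i=1}^{33}\big((a_i-\tau e_6)^Th\big)_+^2\Big].\tag{5.1}$$

Here $L=\mathbb R^6$, and every $H\in\partial_C^2w(\bar x)$ satisfies $H\preceq\tau^2Q$. Since $e_5^TQe_5<0$ and the subtracted sum is convex, (i) follows.

For (ii), consider scales $\delta=2^{-l}\underline\Delta$ so small that $16\gamma_2\delta\le\underline\Delta$ and $\delta\|h\|\le\underline\Delta$ on all the $B_j$. Put

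$$G(h)=\frac{f_\mu(\bar x+\delta h)}{\tau^2\delta^2}.$$

The exact step for $f_\mu$ with radius $\delta\Delta$ is $\delta$ times the exact step for $G$ with radius $\Delta$, and the two ratios coincide.

For $h\in B_j$ and small $\tau$, Lemma 4.2 gives $|d_i^T(\bar x+\delta h)-\bar t|\ge c\tau\delta$ for all $i$. Since $\|d_i\|\le C\tau$, formulas (2.4) and (5.1) yield

$$\|\nabla^2G(h)-H_j\|\le C\Big(\tau+\frac{\mu}{\tau\delta}\Big),\qquad \|\nabla G(h')-\nabla F(h')\|\le C\Big(\tau\|h'\|+\frac{\mu}{\tau\delta}\Big)$$

for $\delta\|h'\|\le2\underline\Delta$. Hence there is $\varrho_1>0$, independent of small $\tau$, such that (4.4) holds for every radius $\delta\Delta\le\underline\Delta$, provided that $\mu\le\varrho_1\tau\delta$.

Say that the method is *at scale $\delta$* if

$$x_k\in\bar x+\delta B_1,\qquad\Delta_k=\underline\Delta,\qquad\mu_k\le\varrho_1\tau\delta.$$

We show that it then reaches scale $\delta/2$.

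Suppose the iterate lies in $\bar x+\delta B_j$ with radius $\underline\Delta$. The successive trial radii are $\delta$ times powers of two, and $D_j$ is a power of two. By Lemma 4.3, all radii above $\delta D_j$ are rejected. The radius $\delta D_j$ is accepted, and the new iterate lies in $\bar x+\delta B_{j+1}$. Reductions of $\mu$ between these trials preserve (4.4). Since $\gamma_2\delta D_j\le\underline\Delta$, the radius is reset to $\underline\Delta$. After three accepted steps, the iterate lies in $\bar x+\frac\delta2B_1$.

It remains to check that $\mu\le\varrho_1\tau\delta/2$ by that time. If this does not hold at the start of the cycle, then at its first iteration

$$\|\nabla f_{\mu_k}(x_k)\|\le C\tau^2\delta\le\tfrac12\zeta\varrho_1\tau\delta<\zeta\mu_k,$$

provided $\tau$ is small. As $\Delta_k=\underline\Delta$, Step 3 gives $\mu_{k+1}\le\mu_k/2$, as required.

Fix $\tau$ and one admissible scale $\delta_0$. Take $\Omega=\bar x+\delta_0\operatorname{int}B_1$ and $\bar\mu=\varrho_1\tau\delta_0$. By induction, the method passes through all the scales $2^{-l}\delta_0$. During the cycle at scale $\delta$, the three quantities $\|x_k-\bar x\|$, $\mu_k$, and $\|\nabla f_{\mu_k}(x_k)\|$ are $O(\delta)$. This proves (ii). ∎

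*Remark 5.1.* (1) The values $\gamma_1=0.5$ and $\eta_1=\nu=0.1$ used in the experiments of [3] are covered, although the initial values $\Delta_0$ and $\mu_0$ used there are not. By (ii), the stopping test of [3] is eventually met for every tolerance.

(2) The proof uses the smoothing only through (2.4). It also applies if Step 3 tests $\Delta_{k+1}$ in place of $\Delta_k$; the required reduction then occurs at the first accepted step of the cycle.

## 6. Conclusion

For the $L_q$ penalty, the gradient test places the vanishing linear forms within $O(\mu^{2-q})$ of zero. If the next smoothing parameter is much larger than this, the model stays reliable over distances that do not shrink with $\mu$, and negative curvature is exploited. Theorems 3.3–3.5 show that this threshold is sharp and leaves room for superlinear convergence.

For piecewise quadratic penalties, the obstacle is the switching of the Hessian, which can make a strict saddle point attract an open set. The test (2.5) restores second order convergence along $\mathcal K$. Our saddle point lies on knots of the penalty, so the example is stable under changes of the starting point, but we do not claim stability under changes of the data. We have not determined whether the same behavior occurs for $d_i=e_i$, or for the fraction and logarithmic penalties of [3].
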